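\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Average-case and smoothed accuracy of a randomized\\ joint eigenvalue method for polynomial root finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The roots of a generic system of $n$ polynomials in $n$ variables are the joint eigenvalues of matrices obtained from the null space of a Macaulay matrix. Solvers built on this fact are exponentially unstable in the worst case, yet accurate in experiments with random systems. We prove an accuracy guarantee for one such solver. It works in the Bombieri--Weyl basis, uses backward stable matrix factorizations, and extracts the roots as two-sided Rayleigh quotients. For any normalized system plus complex Gaussian (Kostlan) noise of level $\sigma\le1$, it finds all roots with high probability and loses $O(\log N+n\log(1/\sigma))$ digits, where $N$ is the number of columns of the Macaulay matrix. For Kostlan systems of common degree $d$ and fixed $n\ge2$, we show that the Macaulay matrix has condition number $d^{1/2+o(1)}$ in probability, and that the joint eigenvalue condition numbers stay bounded in mean square. Hence polynomially small backward errors are amplified by at most $d^{1/2+o(1)}$, in root mean square over the $d^n$ roots.
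\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f=(f_1,\ldots,f_n)$, $n\ge2$, be a system of complex homogeneous polynomials of degrees $d_1,\ldots,d_n\ge2$ in the variables $x_0,\ldots,x_n$, and set
\[
r=d_1\cdots d_n,\qquad m=d_1+\cdots+d_n-n+1,\qquad N=\binom{m+n}{n}.
\]
A generic system has $r$ simple roots in the projective space $\PP^n$. The degree $m$ multiples of $f_1,\ldots,f_n$ form the rows of the \emph{Macaulay matrix} $M$, which has $N$ columns. Its null space determines a family of commuting $r\times r$ matrices whose joint eigenvalues are the roots. This reduction underlies several numerical solvers \cite{TVB,TMVB,VDM}.

He, Kressner, and Plestenjak \cite{HKP} compute joint eigenvalues as two-sided Rayleigh quotients, using the eigenvectors of a random linear combination. For random trivariate systems with $1000$ roots, they report residuals of about $10^{-13}$. Their error bounds involve the eigenvalue condition numbers and the distance of the computed matrices from a commuting family. They do not estimate these quantities for families that come from polynomial systems, and the available results are negative. Noferini and Townsend \cite{NT}, Parkinson et al.\ \cite{Park}, and Graf and Townsend \cite{GT} exhibit systems for which the passage to an eigenvalue problem worsens the conditioning by a factor exponential in $n$. It is therefore natural to ask whether the observed accuracy can be proved for typical systems.

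We answer this question for a homogeneous version of the method of \cite{HKP}, including the computation of the null space. The random systems are complex Kostlan systems, matrices are written in the Bombieri--Weyl basis, and each dense linear algebra step may commit an arbitrary backward error of size $\epsilon$.
\begin{enumerate}
\item[1)] Let $f$ be any normalized system plus Kostlan noise of level $\sigma\le1$. With probability $1-p$, all roots are found with error at most $(N/(p\sigma^n))^{C}\epsilon$, where $C$ is an absolute constant (Theorem~\ref{thm:main1}). This holds for all $n\ge2$ and all degrees $d_i\ge2$.
\item[2)] Let $n$ be fixed, and let $f$ be a Kostlan system of common degree $d\to\infty$. Then the ratio of the extreme nonzero singular values of $M$ is $d^{1/2+o(1)}$ in probability. The exponent does not depend on $n$, although $N$ grows like $d^n$. For $\epsilon\le d^{-6n-2}$, the root mean square error is at most $d^{1/2+o(1)}\epsilon$. If also $n\ge3$, then with probability tending to one the error of every root is below $\epsilon$ times its own normwise condition number (Theorem~\ref{thm:main2}).
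\end{enumerate}
We are not aware of an earlier average-case or smoothed error bound for a Macaulay matrix solver, nor of an earlier probabilistic estimate for the nonzero singular values of $M$ in several variables.

The conditioning of the roots themselves is well understood through the analysis of homotopy methods \cite{SS,BCsmale,BC}. This does not settle our question, because a reduction may destroy good conditioning even on average; the passage from a Gaussian matrix to its characteristic polynomial is an example \cite{BCR}. Several of our tools are classical. The determinantal Lagrange polynomials that give lower bounds in \cite{GT} give upper bounds here. Their second moments are computed in the spirit of \cite{BKMS,AB}. To bound $M^+$, we use Berndtsson's division formula \cite{Bern}, Weil's interpolation formula \cite{Weil}, and H\"ormander's combination of the Koszul complex with $L^2$ estimates \cite{Horm}. Our contribution is to control these constructions for random systems, without any separation assumption on the roots, and to prove a matching lower bound.

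Section~\ref{sec:prelim} fixes notation and introduces the condition numbers. Section~\ref{sec:alg} describes the algorithm and the error model. In Section~\ref{sec:error} we derive a structural error bound and estimate each of its factors. Section~\ref{sec:main} combines these estimates into the two main theorems.

\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean, matrix norms are spectral, and $\langle x,y\rangle=y^*x$. Integrals over the unit sphere $\Sp\subset\CC^{n+1}$ refer to the uniform probability measure. The letters $c,C$ denote positive absolute constants, and $C_n$ denotes a constant depending only on $n$. Their values may change from line to line.

\subsection{Basic properties of forms and random systems}

Let $\HH_k$ be the space of forms of degree $k$, and $N_k=\dim\HH_k=\binom{k+n}n$. The \emph{Bombieri--Weyl basis} $\binom k\alpha^{1/2}x^\alpha$ is declared orthonormal, and forms are identified with their coefficient vectors. The resulting norm is unitarily invariant; see \cite[Chapter 16]{BC}. With $\|g\|_\infty=\max_\Sp|g|$, we have for $g\in\HH_k$ and any form $h$
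\begin{equation}\label{eq:norms}
\|g\|^2=N_k\int_\Sp|g|^2,\qquad \|g\|_\infty\le\|g\|\le N_k\int_\Sp|g|,\qquad \|gh\|\le\|g\|\,\|h\|.
\end{equation}
The $L^1$ bound follows from the two relations before it. Cauchy's estimate gives $\|\nabla g(z)\|\le ek\|g\|_\infty$ for $\|z\|\le1$. We write $\|f\|^2=\sum_i\|f_i\|^2$.

A \emph{Kostlan system} $\varphi$ has independent standard complex Gaussian coefficients, so that $\EE\,\varphi_i(x)\overline{\varphi_i(y)}=\langle x,y\rangle^{d_i}$. A \emph{$\sigma$-smoothed system} has the form
\begin{equation}\label{eq:smoothed}
f=\widehat f+\sigma\varphi,\qquad \|\widehat f_i\|_\infty\le1,\qquad 0<\sigma\le1,
\end{equation}
with $\widehat f$ deterministic. For such a system and a point $y\in\Sp$, write
\begin{equation}\label{eq:split}
f_i=f_i^\circ+f_i(y)\langle\cdot,y\rangle^{d_i}.
\end{equation}
This decomposition is orthogonal. Hence $f_i^\circ$ is independent of $f_i(y)$, and it has the law of $f_i$ conditioned on $f_i(y)=0$. The density of $f_i(y)$ is at most $1/(\pi\sigma^2)$. The mean of $f_i^\circ$ is bounded by $2$ on $\Sp$, and $\EE\|\nabla\varphi_i(z)\|^2=d_i(d_i+n)\|z\|^{2d_i-2}$. Therefore
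\begin{equation}\label{eq:moments}
\EE|f_i^\circ(z)|\le3,\qquad \EE\|\nabla f_i^\circ(z)\|^2\le Cnd_i^2,\qquad \|z\|\le1.
\end{equation}

Almost surely, $f$ has $r$ simple roots, which we represent by vectors $\zeta_1,\ldots,\zeta_r\in\Sp$. If $f(y)=0$, let $J(f,y)$ be the derivative of $f$ at $y$, restricted to $y^\perp$. For every measurable $\Phi\ge0$ that does not depend on the phase of $y$, the Kac--Rice formula \cite[Chapter 6]{AW} gives
\begin{equation}\label{eq:KR}
\EE\sum_{i=1}^r\Phi(f,\zeta_i)\le\frac1{n!\,\sigma^{2n}}\int_\Sp\EE\big[\Phi(f^\circ,y)\,|\det J(f^\circ,y)|^2\big]\,dy.
\end{equation}
Here we used the density bound above and $\operatorname{vol}(\PP^n)=\pi^n/n!$.

\subsection{Condition numbers}

We define $M$ by letting $M^T$ be the matrix of
\[
\HH_{m-d_1}\oplus\cdots\oplus\HH_{m-d_n}\to\HH_m,\qquad (h_1,\ldots,h_n)\mapsto f_1h_1+\cdots+f_nh_n.
\]
Let $v_k(x)$ contain the values of the basis of $\HH_k$ at $x$, so that $\langle v_k(x),v_k(y)\rangle=\langle x,y\rangle^k$. Put $V_k=[v_k(\zeta_1)\ \cdots\ v_k(\zeta_r)]$. If $f$ has $r$ simple roots, then $V_{m-1}$ and $V_m$ have rank $r$, and $\ker M$ is the range of $V_m$. This is the classical computation of the Hilbert function of a reduced complete intersection; see, e.g., \cite[Proposition 4.1]{Park}. In particular, $r\le N$. We also have $m\le N$ and $N\ge\binom{2n+1}n\ge3^n$, so any factor $C^n$ is bounded by a fixed power of $N$.

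\begin{definition}\label{def:cond}
For a system with $r$ simple roots, set
\begin{gather*}
\kappa(M)=\|M\|\,\|M^+\|,\qquad \cond(f,\zeta_i)=\|f\|\,\|J(f,\zeta_i)^{-1}\|,\\
\kappa_i=\min\{\|\ell\|:\ \ell\in\HH_{m-1},\ \ell(\zeta_k)=\delta_{ik}\text{ for all }k\},\qquad K^2=\kappa_1^2+\cdots+\kappa_r^2.
\end{gather*}
\end{definition}

Errors are measured by $\dist(z,\zeta_i)=\min_{t\in\CC}\|tz-\zeta_i\|$, the sine of the angle between $z$ and $\zeta_i$. In this metric, $\cond(f,\zeta_i)$ is the usual condition number of the root for normwise relative perturbations of $f$ \cite{SS,BC}. The number $\kappa_i\ge1$ is the norm of the $i$th row of $V_{m-1}^+$. We show in the next section that it is also a joint eigenvalue condition number. Multiplying $\ell$ by $\langle\cdot,\zeta_i\rangle$ does not increase its norm, and thus
\begin{equation}\label{eq:Vplus}
\|V_{m-1}^+\|\le K,\qquad \|V_m^+\|\le K,\qquad \sqrt r\le K.
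\end{equation}

\section{Rayleigh quotients for polynomial systems}\label{sec:alg}

Let $S_j^T$ be the matrix of multiplication by $x_j$ from $\HH_{m-1}$ to $\HH_m$. Then
\[
S_jV_m=V_{m-1}D_j,\qquad D_j=\operatorname{diag}(\zeta_{1j},\ldots,\zeta_{rj}),\qquad j=0,\ldots,n.
\]
We write $S(\mu)=\sum_j\mu_jS_j$, and likewise for other families. By \eqref{eq:norms}, $\|S(\mu)\|\le\|\mu\|$. The following algorithm applies the two-sided method of \cite{HKP} to the null space construction of \cite{TMVB}. It uses a pencil, so that no matrix has to be inverted.

\medskip
\noindent\textbf{Algorithm 1} (Roots from two-sided Rayleigh quotients)\\
\textbf{Input:} A system $f$. \quad\textbf{Output:} Approximations of its $r$ roots.
\begin{enumerate}\itemsep0pt
\item Compute an orthonormal basis $Z\in\CC^{N\times r}$ of $\ker M$.
\item Draw $\mu,\nu\in\Sp$ uniformly and independently.
\item Compute a thin QR factorization $S(\nu)Z=UR$, and form $A_j=U^*S_jZ$ for $j=0,\ldots,n$.
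\item Compute right and left eigenvectors $u_i,w_i$ of the pencil $(A(\mu),A(\nu))$.
\item Return $(w_i^*A_0u_i,\ldots,w_i^*A_nu_i)$ for $i=1,\ldots,r$.
\end{enumerate}

In exact arithmetic, the matrices $A_jA(\nu)^{-1}$ commute. Their joint eigenvalues are $\zeta_i/(\nu^T\zeta_i)$, and their common eigenvectors are the columns of $U^*V_{m-1}$, which have norm one. The $i$th spectral projection therefore has norm $\kappa_i$. Thus $\kappa_i$ is the eigenvalue condition number of \cite[Section 2.2]{HKP}.

\begin{definition}\label{def:run}
A run of Algorithm~1 is \emph{$\epsilon$-accurate} if the computed quantities, marked by a tilde, satisfy the following conditions.
\begin{enumerate}\itemsep0pt
\item[a)] $\|\widetilde Z^*\widetilde Z-I\|\le\epsilon$ and $\|M\widetilde Z\|\le\epsilon\|M\|$.
\item[b)] $\|\widetilde U^*\widetilde U-I\|\le\epsilon$, $\|S(\nu)\widetilde Z-\widetilde U\widetilde R\|\le\epsilon$, and $\|\widetilde A_j-\widetilde U^*S_j\widetilde Z\|\le\epsilon$.
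\item[c)] The computed eigenvalues $(\alpha_i,\beta_i)$, scaled to unit norm, are the $r$ zeros of $\det(\beta A'-\alpha A'')$ for some $A',A''$ within distance $\epsilon$ of $\widetilde A(\mu),\widetilde A(\nu)$. The unit vectors $\widetilde u_i,\widetilde w_i$ have right and left residuals at most $\epsilon$ for the matrix $\beta_i\widetilde A(\mu)-\alpha_i\widetilde A(\nu)$.
\item[d)] The output satisfies $|\widetilde\zeta_{ij}-\widetilde w_i^*\widetilde A_j\widetilde u_i|\le\epsilon$.
\end{enumerate}
\end{definition}

The errors need not respect any structure, and they may depend on $f$, $\mu$, and $\nu$. Conditions a)--d) are the standard guarantees for the SVD, Householder QR, matrix products, and the QZ algorithm \cite{GVL}, provided that the iterative ones converge. They hold with $\epsilon$ equal to the unit roundoff times a fixed power of $N$. No rank decision is needed, since $r$ is known.

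\section{Root approximation error}\label{sec:error}

Section~\ref{sec:struct} treats a fixed system and bounds the error in terms of $\kappa_i$ and $\kappa(M)$. The remaining subsections estimate these quantities for random systems.

\subsection{A structural bound}\label{sec:struct}

It was observed in \cite{HKP} that the first-order error of a two-sided Rayleigh quotient at a simple eigenvalue does not involve the eigenvalue gaps. The next lemma gives a non-asymptotic form of this observation for the whole of Algorithm~1.

\begin{lemma}\label{lem:struct}
Let $f$ have $r$ simple roots, let $0<p<1$, and suppose that
\begin{equation}\label{eq:range}
\kappa(M)\,\epsilon\le\frac{c\,p^2}{n^3mr^3K^6}
\end{equation}
with a sufficiently small absolute constant $c$. Then, with probability at least $1-p$ over $\mu,\nu$, the output of every $\epsilon$-accurate run can be ordered so that
\[
\dist(\widetilde\zeta_i,\zeta_i)\le C\sqrt n\,\kappa_i\,\kappa(M)\,\epsilon,\qquad i=1,\ldots,r.
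\]
\end{lemma}

\begin{proof}
Let $\gamma\le1$ be the smallest of the numbers $|\nu^T\zeta_k|$ and
\[
\gamma_{kl}=\big|\mu^T\big((\nu^T\zeta_l)\zeta_k-(\nu^T\zeta_k)\zeta_l\big)\big|,\qquad k\ne l.
\]
The distance of $v_{m-1}(\zeta_k)$ from the span of the other columns of $V_{m-1}$ is $1/\kappa_k$. Hence
\[
K^{-2}\le1-|\langle\zeta_k,\zeta_l\rangle|^{2(m-1)}\le m\dist(\zeta_l,\zeta_k)^2,
\]
and the vector multiplied by $\mu^T$ in $\gamma_{kl}$ has norm at least $|\nu^T\zeta_l|/(\sqrt mK)$. For a fixed unit vector $v$, the event $|\mu^Tv|\le t$ has probability at most $nt^2$. We apply this to $\nu$ with $t^2=p/(2nr)$, and then to $\mu$ with $t^2=p/(nr^2)$. By the union bound, $\gamma^2\ge p^2/(2n^2mr^3K^2)$ with probability at least $1-p$. On this event,
\begin{equation}\label{eq:theta}
\theta:=\kappa(M)\epsilon\le 2c\,\gamma^2/(nK^4).
\end{equation}

Let $Z=(I-M^+M)\widetilde Z$. Then $\|Z-\widetilde Z\|\le\theta$, so $Z$ is a nearly orthonormal basis of $\ker M$. Define $X$ by $ZX=V_m$, and put $V=V_{m-1}$. By \eqref{eq:Vplus},
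\[
\|Xe_i\|\le2,\qquad \|X\|\le 2K,\qquad S_jZX=VD_j.
\]
Let $\Pi$ be the orthogonal projection onto the range of $\widetilde U$. Condition b) gives $\|(I-\Pi)VD(\nu)\|\le4K\theta$, whence $\|(I-\Pi)VV^+\|\le4K^2\theta/\gamma\le1/2$. It follows that $\|\widetilde U^*v\|\ge\|v\|/2$ on the range of $V$. Thus $Y^*:=(\widetilde U^*V)^{-1}$ exists, with $\|Ye_i\|\le2\kappa_i$ and $\|Y\|\le2K$. Moreover,
\begin{equation}\label{eq:diag}
Y^*\widetilde A_jX=D_j+Y^*E_jX,\qquad E_j=\widetilde A_j-\widetilde U^*S_jZ,\qquad \|E_j\|\le3\theta.
\end{equation}

For a unit vector $(\alpha,\beta)$, put $\lambda_k=\beta\mu^T\zeta_k-\alpha\nu^T\zeta_k$. By \eqref{eq:diag} and \eqref{eq:theta},
\[
\|Y^*(\beta A'-\alpha A'')X-\operatorname{diag}(\lambda_1,\ldots,\lambda_r)\|\le\tau:=C\sqrt nK^2\theta\le\gamma/10 .
\]
The number $\gamma_{kl}$ is the modulus of a $2\times2$ determinant. Expanding it in the orthonormal basis $(\alpha,\beta)$, $(\bar\beta,-\bar\alpha)$ gives $|\lambda_k|+|\lambda_l|\ge\gamma/\sqrt2$. The closed sets $\{|\lambda_k|\le\tau\}\subset\PP^1$ are therefore disjoint, and they contain all computed eigenvalues. Scaling the perturbation continuously to zero shows that each set contains exactly one. We number the eigenvalues accordingly. At $(\alpha_i,\beta_i)$ we then have $|\lambda_k|\ge\gamma/2$ for $k\ne i$.

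By c), the vectors $X^{-1}\widetilde u_i$ and $Y^{-1}\widetilde w_i$ have relative residuals at most $C\tau$ for $\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$. They are thus multiples of $e_i+a$ and $e_i+b$, where $a_i=b_i=0$ and $\|a\|,\|b\|\le C\tau/\gamma$. From \eqref{eq:theta} we obtain
\[
\|X(e_i+a)\|\le3,\qquad \|Y(e_i+b)\|\le3\kappa_i,\qquad \|a\|\,\|b\|\le\theta.
\]
Since $(e_i+b)^*D_j(e_i+a)=\zeta_{ij}+b^*D_ja$, relation \eqref{eq:diag} and condition d) show that a multiple of $\widetilde\zeta_i$ differs from $\zeta_i$ by at most $C\kappa_i\theta$ in each entry.
\end{proof}

\subsection{Probabilistic bounds for the eigenvalue condition numbers}

Suppose that $f(y)=0$. Choose unitary coordinates $x=(x_0,x')$ in which $y=(1,0)$, and define
\[
Q(x)=\int_0^1\frac{\partial f}{\partial x'}(x_0,tx')\,dt,\qquad q=\det Q\in\HH_{m-1}.
\]
Since $f(x)=Q(x)x'$, the form $q$ vanishes at every other root, while $q(y)=\det J(f,y)$. These are the Lagrange polynomials of \cite[Section 6.1]{GT}. For $y=\zeta_i$ they give
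\begin{equation}\label{eq:bez}
\kappa_i\le\|q\|/|\det J(f,\zeta_i)|.
\end{equation}
The determinant is what causes the worst-case instability. In the second moment, it cancels against the determinant in \eqref{eq:KR}.

\begin{theorem}\label{thm:kappa}
\begin{enumerate}
\item[1)] A $\sigma$-smoothed system satisfies $\EE K^2\le N^C\sigma^{-2n}$.
\item[2)] A Kostlan system of common degree $d$ satisfies
\begin{align}
\EE K^2&\le(n+3)\binom{nd}{n}\le(n+3)e^n\,r,\label{eq:second}\\
\EE\sum_{i=1}^r\bigg(\frac{\kappa_i}{\|J(f,\zeta_i)^{-1}\|}\bigg)^7&\le C_n\,d^{\,n+7/2}.\label{eq:seventh}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
From now on, $q$ and $J$ are formed from $f^\circ$ at $y$. By \eqref{eq:KR} and \eqref{eq:bez},
\begin{equation}\label{eq:K2}
\EE K^2\le\frac{1}{n!\,\sigma^{2n}}\sup_y\EE\|q\|^2,\qquad \EE\|q\|^2=N_{m-1}\int_\Sp\EE|q(x)|^2\,dx.
\end{equation}
The rows of $Q(x)$ are independent. Hadamard's inequality and \eqref{eq:moments} give $\EE|q(x)|^2\le(Cn)^nr^2$. Since $n^n\le e^nn!$, this proves 1).

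For 2), write $f_i^\circ=\sum_{k\ge1}x_0^{d-k}f_{ik}(x')$. The forms $f_{ik}$ are independent, with covariance $\binom dk\langle x',y'\rangle^k$, and the $i$th row of $Q$ is $\sum_kk^{-1}x_0^{d-k}\nabla f_{ik}(x')$. Put $t=\|x'\|^2$. The covariance matrix of $\nabla f_{ik}(x')$ has one eigenvalue $\binom dkk^2t^{k-1}$ and $n-1$ eigenvalues $\binom dkkt^{k-1}$, with eigenvectors that do not depend on $k$. Hence each row of $Q(x)$ has covariance eigenvalues $a,b,\ldots,b$, where
\[
ta=\sum_{k\ge1}\binom dkt^k(1-t)^{d-k},\qquad tb=\sum_{k\ge1}\frac1k\binom dkt^k(1-t)^{d-k}.
\]
Consequently $\EE|q(x)|^2=n!\,ab^{n-1}$. We have $tb\le ta\le\min(td,1)$, and $1/k\le2/(k+1)$ gives $tb\le2/(td)$. On $\Sp$, the variable $t$ has density $nt^{n-1}$. Splitting the integral at $1/d$ and $2/d$ yields
\[
\int_0^1na\,(tb)^{n-1}\,dt\le1+n\log2+\frac n{n-1}\le n+3.
\]
As $N_{m-1}=\binom{nd}n\le(ed)^n$, this proves \eqref{eq:second}, and also $\EE\|q\|^2\le C_nd^n$.

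The ratio in \eqref{eq:seventh} is at most $\|q\|/\|\adj J\|$. The quantity $\|q\|^2$ is a polynomial of degree $2n$ in Gaussian variables. All its moments are therefore equivalent, with constants depending only on $n$ and the order \cite[Chapter 5]{Janson}, so that $\EE\|q\|^{56}\le C_nd^{28n}$. Also $J=\sqrt d\,\Gamma$, where $\Gamma$ is a standard complex Gaussian $n\times n$ matrix. By \eqref{eq:KR} and H\"older's inequality, the left side of \eqref{eq:seventh} is at most
\[
C_n\,d^{\,7n/2+n-7(n-1)/2}\Big(\EE\,|\det\Gamma|^{16/7}\|\adj\Gamma\|^{-8}\Big)^{7/8}.
\]
It remains to see that the expectation is finite. The squared singular values $t_1\ge\cdots\ge t_n$ of $\Gamma$ have density
\[
C_n\prod_{k<l}(t_k-t_l)^2e^{-\sum t_k}\le C_n\prod_kt_k^{2(n-k)}e^{-\sum t_k};
\]
see \cite{Edelman}. The integrand equals $|\det\Gamma|^{2/7}\,t_n\prod_{k<n}t_k^{-3}$. Since $t_n\le t_{n-1}$, its product with the density is bounded by a polynomial times $e^{-\sum t_k}$.
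\end{proof}

\subsection{A probabilistic bound for the Macaulay matrix}

Bounding $\|M^+\|$ amounts to writing each form $g\in\HH_m$ in the ideal as $\sum f_ih_i$ with small $h_i$. We use a homogeneous product version of Berndtsson's formula \cite{Bern}. Its kernel is dominated by products with one factor for each equation, so independence allows us to take expectations.

Fix $0<\delta\le1$. For $x,y\in\CC^{n+1}$ with $y\ne0$, define
\[
s_i(y)=\frac{\overline{f_i(y)}}{|f_i(y)|^2+\delta\|y\|^{2d_i}},\qquad b_i=1-f_i(y)s_i(y),\qquad P_i=\int_0^1\nabla f_i(y+t(x-y))\,dt.
\]
Then $f_i(x)-f_i(y)=P_i^T(x-y)$. Let $\bar\nabla$ be the gradient with respect to $\bar y$. For $\cS\subset\{1,\ldots,n\}$, put
\[
\Psi_\cS(x,y)=\det\big(P_i^T\bar\nabla s_k\big)_{i,k\in\cS}\ \prod_{i\notin\cS}\big(b_i+f_i(x)s_i\big).
\]
This is a polynomial in $x$. We denote its part of degree $k$ by $[\Psi_\cS]_k$.

\begin{lemma}\label{lem:formula}
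Every $g\in\HH_m$ satisfies
\begin{equation}\label{eq:formula}
g(x)=\sum_\cS\sum_{j=0}^m\frac{(j+n-|\cS|)!}{j!\,n!}\int_\Sp g(y)\langle x,y\rangle^j\,[\Psi_\cS]_{m-j}(x,y)\,dy.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_1,\ldots,\tau_n$ be commuting formal variables with $\tau_i^2=0$. Put $\vartheta=\sum_i\tau_is_iP_i$, $\xi=\bar y+t\vartheta$, and $B=(\partial\xi_k/\partial\bar y_l)_{k,l}$. Consider
\[
\mathcal I(t)=\pi^{-n-1}\int_{\CC^{n+1}}g(y)\,e^{(x-y)^T\xi}\det B\,dy.
\]
The reproducing formula for the Gaussian weight gives $\mathcal I(0)=g(x)$. Using $B\adj B=(\det B)I$ and the Piola identity $\sum_l\partial(\adj B)_{lk}/\partial\bar y_l=0$, we find that the $t$-derivative of the integrand equals
\[
\sum_l\frac{\partial}{\partial\bar y_l}\Big(g(y)\,e^{(x-y)^T\xi}\,\big((\adj B)\vartheta\big)_l\Big).
\]
Each $\tau_i$ occurs at most once in a nonzero term. Hence all expressions have Gaussian decay at infinity, and they are $O(\|y\|^{m-\sum(d_i+1)})=O(\|y\|^{1-2n})$ at the origin. The real dimension is $2n+2$, so there are no boundary terms, and $\mathcal I(1)=g(x)$.

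At $t=1$ we have
\[
e^{(x-y)^T\xi}=e^{\langle x,y\rangle-\|y\|^2}\prod_i\big(1+\tau_i(f_i(x)-f_i(y))s_i\big),\qquad
\det B=\sum_\cS\det\big(P_i^T\bar\nabla s_k\big)_{i,k\in\cS}\prod_{i\in\cS}\tau_i.
\]
Adding the coefficients of all monomials in $\tau$ gives
\[
g(x)=\pi^{-n-1}\sum_\cS\int_{\CC^{n+1}} g(y)e^{\langle x,y\rangle-\|y\|^2}\Psi_\cS(x,y)\,dy .
\]
We take the part of degree $m$ in $x$. Under positive scaling of $(x,y)$, the function $\Psi_\cS$ has degree $-2|\cS|$. Thus $g(y)\langle x,y\rangle^j[\Psi_\cS]_{m-j}$ has degree $2j-2|\cS|$ in $y$. The formula follows from $\pi^{-n-1}\int\|y\|^{2k}e^{-\|y\|^2}dy=(n+k)!/n!$, which is valid for $k\ge-n$.
\end{proof}

\begin{theorem}\label{thm:Muniform}
A $\sigma$-smoothed system satisfies $\EE\|M^+\|\le N^C\sigma^{-2n}$.
\end{theorem}

\begin{proof}
With all indices ranging over the complement of $\cS$, we have
\[
\prod_i\big(b_i+f_i(x)s_i\big)=\prod_ib_i+\sum_kf_k(x)\,s_k\prod_{i<k}b_i\prod_{i>k}\big(b_i+f_i(x)s_i\big).
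\]
This splits $\Psi_\cS$ as $\Psi_{\cS,0}+\sum_{k\notin\cS}f_k(x)\Psi_{\cS,k}$. Accordingly, \eqref{eq:formula} becomes a matrix identity
\begin{equation}\label{eq:homotopy}
I=R_\delta+M^TH_\delta .
\end{equation}
Here $R_\delta$ uses the kernels $[\Psi_{\cS,0}]_{m-j}$, and the $k$th component of $H_\delta$ uses $[\Psi_{\cS,k}]_{m-d_k-j}$.

Fix $x,y\in\Sp$, and write $w=f_i(y)$. In the notation of \eqref{eq:split},
\[
\bar\nabla s_i=\frac{\delta}{(|w|^2+\delta)^2}\,\overline{\nabla f_i^\circ(y)},\qquad
\|P_i\|\le\int_0^1\|\nabla f_i^\circ(y+t(x-y))\|\,dt+d_i|w|.
\]
The density bound for $w$ gives $\EE|w|^{-1}\le2/\sigma$ and $\EE\,\delta(1+|w|)(|w|^2+\delta)^{-2}\le C/\sigma^2$. Since $w$ and $f_i^\circ$ are independent, \eqref{eq:moments} yields
\begin{equation}\label{eq:factors}
\EE|s_i|\le\frac2\sigma,\qquad \EE\big(b_i+|f_i(x)s_i|\big)\le\frac8\sigma,\qquad \EE\,\|P_i\|\,\|\bar\nabla s_i\|\le\frac{Cnd_i^2}{\sigma^2},
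\end{equation}
uniformly in $\delta$. By the Cauchy--Binet formula and Hadamard's inequality, the determinant in $\Psi_\cS$ has modulus at most $\prod_{i\in\cS}\|P_i\|\|\bar\nabla s_i\|$. The equations are independent, and therefore
\[
\EE|\Psi_{\cS,k}(x,y)|\le C^nn^{|\cS|}r^2\sigma^{-2n}.
\]
The coefficients in \eqref{eq:formula} are at most $N(n-|\cS|)!/n!\le N(e/n)^{|\cS|}$. Taking a homogeneous part is a weighted average over the phase of $x$, so it does not increase the $L^1(\Sp)$ norm. Using $|g(y)|\le\|g\|$ and the $L^1$ bound in \eqref{eq:norms}, we conclude that
\[
\EE\|H_\delta\|\le n(m+1)N^2C^nr^2\sigma^{-2n}\le N^C\sigma^{-2n}.
\]

Next, let $g=M^Th$ with $\|h\|\le1$. Then $|g(y)|\le\sum_i|f_i(y)|$, so each term of $R_\delta g$ gains a factor $|w|$ for one index $i$. We have $|w|b_i\le\sqrt\delta$, and
\[
\EE\frac{\delta|w|}{(|w|^2+\delta)^2}\le\frac{C\sqrt\delta}{\sigma^2},\qquad \frac{\delta|w|^2}{(|w|^2+\delta)^2}\le\frac{\sqrt\delta}{|w|}.
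\]
The same estimate as for $H_\delta$ now gives $\EE\|R_\delta M^T\|\to0$ as $\delta\to0$. Choose a sequence $\delta\to0$ along which $R_\delta M^T\to0$ almost surely. By \eqref{eq:homotopy}, every limit point $H$ of $H_\delta$ satisfies $M^THM^T=M^T$, which implies $\|M^+\|\le\|H\|$. Hence $\|M^+\|\le\liminf\|H_\delta\|$, and Fatou's lemma completes the proof.
\end{proof}

\subsection{On Macaulay matrices of high degree}

In this subsection, $n\ge2$ is fixed and $f$ is a Kostlan system of common degree $d\to\infty$. A relation $X\le d^{a+o(1)}$ \emph{in probability} means that, for every $\eta>0$, the event $X\le d^{a+\eta}$ has probability tending to one. Lower bounds and equalities are read in the same way.

We regard forms of degree $k$ as sections of the line bundle $\OO(k)$. The pointwise norm $|g|$ of a section is evaluated at a unit representative, and $|f|^2=\sum|f_i|^2$. We multiply the Fubini--Study distance by $\sqrt d$, and $L^2$ norms refer to this rescaled metric. A \emph{chart} is the map $z\mapsto(1,z/\sqrt d)$, $\|z\|\le4$, in some unitary coordinates. In a chart, a section $g$ of $\OO(k)$ is represented by $G(z)=g(1,z/\sqrt d)$, and
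\[
|g|=|G|\,(1+\|z\|^2/d)^{-k/2}.
\]
For $|k|\le nd$, these two quantities agree up to a factor $C_n$. The same is true of the rescaled and the Euclidean metrics. The system $f$ is represented by a map $F$, with $|f|\le\|F\|\le e^2|f|$ on $\|z\|\le2$. We fix $O(d^n)$ charts whose balls $\|z\|\le1$ cover $\PP^n$ and whose balls $\|z\|\le2$ have bounded overlap.

\begin{lemma}\label{lem:small}
Let $\eta>0$, $\delta=d^{-\eta}$, and $\Lambda=\log d$. With probability tending to one, $|f|\le\Lambda$ on $\PP^n$, and every connected component of $\{|f|<\delta\}$ lies in the ball $\|z\|<2$ of some chart.
\end{lemma}

\begin{proof}
Applying \eqref{eq:norms} to $f_i^k$ gives $\EE\|f_i\|_\infty^{2k}\le(kd+1)^nk!$. Markov's inequality with $k=\lceil\log d\rceil$ proves the first claim. On that event, Cauchy's estimate gives
\begin{equation}\label{eq:Fprime}
\|F'(z)\|\le C_n\Lambda\qquad\text{for }\|z\|\le2\text{ in every chart.}
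\end{equation}

Fix an integer $k>n/\eta$. A component that meets $\|z\|\le1$ and leaves $\|z\|<2$ meets each sphere $\|z\|=1+j/k$, $j=1,\ldots,k$. These spheres have real dimension $2n-1$, so each has a $(\delta/\Lambda)$-net with at most $C_n(\Lambda/\delta)^{2n-1}$ points. By \eqref{eq:Fprime}, there are then net points $z_1,\ldots,z_k$, one on each sphere, with $\|F(z_j)\|\le C_n\delta$.

For fixed points, the covariance matrix of $(F_i(z_j))_j$ has entries $(1+\langle z_j,z_l\rangle/d)^d$. It converges to the positive definite matrix $(e^{\langle z_j,z_l\rangle})$, uniformly on the compact product of the spheres. For large $d$, the $nk$ values therefore have a bounded joint density, and they are all $O(\delta)$ with probability $O(\delta^{2nk})$. The union bound over charts and net points gives
\[
O\big(d^n(\Lambda^{2n-1}\delta)^k\big)\to0.\qedhere
\]
\end{proof}

The next lemma is deterministic. It places no restriction on how closely the roots cluster.

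\begin{lemma}\label{lem:division}
Let $f$ have common degree $d$ and $d^n$ simple roots. Suppose that it has the two properties in Lemma~\ref{lem:small} for some $0<\delta\le1\le\Lambda$. Then $\|M^+\|\le C_n\sqrt d\,(\Lambda/\delta)^{C_n}$.
\end{lemma}

\begin{proof}
We write $\lesssim$ for an inequality up to a factor $C_n(\Lambda/\delta)^{C_n}$. Let $g$ lie in the range of $M^T$. We first divide $g$ near the roots, and then correct the result globally.

\smallskip\noindent\emph{Local division.}
Let $\Omega$ be a component of $\{|f|<\delta\}$, viewed in a chart whose ball $\|z\|<2$ contains it. Put $W=\{z\in\Omega:\|F(z)\|<\delta\}$. Since $\|F\|\ge\delta$ on $\partial\Omega$, the map $F$ from $W$ to the ball $\|w\|<\delta$ is proper. If $W$ is nonempty, it is a finite branched covering. For regular values $w$, define
\[
T(z,w)=\sum_{y\in W,\ F(y)=w}\frac{G(y)\,\Theta(z,y)}{\det F'(y)},\qquad \Theta(z,y)=\det\int_0^1F'(y+t(z-y))\,dt.
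\]
This is a polynomial in $z$. The substitution $w=F(y)$ shows that its coefficients are square integrable in $w$. They thus extend holomorphically across the analytic set of critical values. The same substitution and \eqref{eq:Fprime} give, for $\|z\|\le2$,
\[
\int_{\|w\|<\delta}|T(z,w)|\,dw\le\int_W|G|\,|\Theta|\,|\det F'|\,dy\lesssim\|g\|_{L^2(\Omega)}.
\]
Hence $\|\nabla_wT\|\lesssim\|g\|_{L^2(\Omega)}$ for $\|w\|\le\delta/2$.

If $F(y)=F(z)$ and $y\ne z$, then $\Theta(z,y)=0$, whereas $\Theta(z,z)=\det F'(z)$. Thus $T(z,F(z))=G(z)$ on $W$. Also $T(z,0)=0$, because the roots are simple and $g$ vanishes at them. Therefore, on the part of $\Omega$ where $\|F\|<\delta/2$,
\[
G(z)=\sum_iF_i(z)\int_0^1\frac{\partial T}{\partial w_i}(z,tF(z))\,dt.
\]
The components $\Omega$ are disjoint and have volume at most $C_n$, and $2e^2<20$. We have thus found holomorphic sections $h_i^0$ of $\OO(m-d)$ on $\{|f|<\delta/20\}$ with $g=\sum f_ih_i^0$ and $\|h^0\|_{L^2}\lesssim\|g\|_{L^2}$.

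\smallskip\noindent\emph{Global correction.}
We follow the scheme of \cite{Horm}. Let $e_1,\ldots,e_n$ be generators that anticommute with each other and with all $1$-forms. Let $\iota$ be the antiderivation with $\iota e_i=f_i$. Then $\iota^2=0$ and $\iota\db=-\db\iota$. Away from the roots, put
\begin{equation}\label{eq:s}
s=\frac{\sum_i\overline{f_i(x)}\,e_i}{\sum_i|f_i(x)|^2},\qquad\text{so that}\quad \iota s=1,\quad |s|=\frac1{|f|},\quad |\db s|\le\frac{C_n\Lambda}{|f|^2}.
\end{equation}
Its coefficients are sections of $\OO(-d)$. Choose a smooth function $0\le\psi\le1$ of $|f|$ that equals $1$ for $|f|\le\delta/80$, vanishes for $|f|\ge\delta/40$, and has $|\db\psi|\lesssim1$. Define
\[
v_1=\psi\sum_ih_i^0e_i+(1-\psi)\,g\,s,\qquad v_{k+1}=s\wedge\db v_k=s\wedge(\db s)^{k-1}\wedge\db v_1.
\]
Then $v_k$ is a $(0,k-1)$-form with values in $\bigwedge^k\CC^n\otimes\OO(m-kd)$. Since $h^0$ is holomorphic, $\db v_1$ vanishes where $|f|<\delta/80$. Hence every $v_k$ is smooth, and $\|v_k\|_{L^2}\lesssim\|g\|_{L^2}$. We have $\iota v_1=g$ and $v_{n+1}=0$. Induction gives $\iota\db v_k=0$ and $\iota v_{k+1}=\db v_k$.

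We use the following $L^2$ estimate. If $l\ge-n$ and $j\ge1$, then every smooth $\db$-closed $(0,j)$-form $v$ with values in $\OO(l)$ equals $\db w$ for a smooth $w$ with
\begin{equation}\label{eq:hormander}
\|w\|_{L^2}^2\le C_n\frac{d}{l+n+1}\|v\|_{L^2}^2.
\end{equation}
This is H\"ormander's theorem \cite[Chapter VIII, \S4]{Dem} for $(n,j)$-forms with values in $\OO(l+n+1)$. The curvature of that bundle is $(l+n+1)/d$ times the rescaled K\"ahler form.

Put $w_{n+1}=0$, and solve $\db w_k=v_k+\iota w_{k+1}$ for $k=n,n-1,\ldots,2$. The right side is closed, since its $\db$ equals $\db v_k-\iota v_{k+1}=0$. Here $l+n+1=(n-k)d+2$, so the factor in \eqref{eq:hormander} is $C_nd$ for $k=n$ and at most $C_n$ otherwise. Finally, $h=v_1+\iota w_2$ satisfies
\[
\db h=0,\qquad \iota h=g,\qquad \|h\|_{L^2}\lesssim\sqrt d\,\|g\|_{L^2}.
\]
The components of $h$ belong to $\HH_{m-d}$. Since $N_{m-d}\le N_m$, the claim follows from \eqref{eq:norms}.
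\end{proof}

\begin{theorem}\label{thm:Msharp}
For fixed $n\ge2$, a Kostlan system of common degree $d\to\infty$ satisfies $\kappa(M)=d^{1/2+o(1)}$ in probability.
\end{theorem}

\begin{proof}
All asymptotic relations below hold in probability, and $\Lambda=\log d$. We have $N_m\le C_nN_{m-d}$, so \eqref{eq:norms} gives $\|M\|\le C_n\max|f|$. Also $\|M\|\ge\|f_1x_0^{m-d}\|\ge|f_1(1,0,\ldots,0)|$. Thus $\|M\|=d^{o(1)}$. Lemmas~\ref{lem:small} and~\ref{lem:division}, with $\eta$ arbitrarily small, give $\|M^+\|\le d^{1/2+o(1)}$.

For the lower bound, consider
\[
g=\det\big[\,f\ \ \partial f/\partial x_2\ \cdots\ \partial f/\partial x_n\,\big]\in\HH_m,
\]
which lies in the range of $M^T$. At $x\in\Sp$, the decomposition \eqref{eq:split} gives $\nabla f_i(x)=d\,f_i(x)\bar x+\nabla f_i^\circ(x)$. The last term is independent of $f(x)$ and has covariance $d(I-\bar xx^T)$. The multiples of $f(x)$ cancel in the determinant. Hence $g(x)$ is distributed as
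\[
d^{(n-1)/2}\big(|x_0|^2+|x_1|^2\big)^{1/2}\det\Gamma,
\]
with $\Gamma$ a standard complex Gaussian $n\times n$ matrix. Let $\Sp_0=\{x\in\Sp:|x_0|^2\ge1/2\}$. We apply Markov's inequality to $\int_\Sp|g|^2$, and to the measure of the subset of $\Sp_0$ on which $|g|^2\le d^{n-1-\eta}$. This yields
\begin{equation}\label{eq:gsize}
\int_\Sp|g|^2\le d^{\,n-1+o(1)},\qquad \int_{\Sp_0}|g|^2\ge d^{\,n-1-o(1)}.
\end{equation}

Let $g=\iota h$ be any representation, with $h=\sum h_ie_i$ and $h_i\in\HH_{m-d}$. Put $\omega_k=s\wedge(\db s)^{k-1}$, so that $\iota\omega_n=\db\omega_{n-1}$. Applying $\iota$ to $h\wedge\omega_n=0$ gives
\[
g\,\omega_n=-\db(h\wedge\omega_{n-1}).
\]
This also holds across the roots in the sense of distributions. Indeed, at distance $t$ from a simple root we have $\omega_k=O(t^{1-2k})$, while the sphere of radius $t$ has area $O(t^{2n-1})$. Both sides take values in $\OO(1-n)$, which does not depend on $d$.

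We now use the unscaled affine coordinates $x=(1,y)$. The coefficient of $d\bar y_2\cdots d\bar y_n\,e_1\cdots e_n$ in $g\,\omega_n$ is
\[
\pm(n-1)!\,|g(1,y)|^2/\|f(1,y)\|^{2n},
\]
with a constant sign. Multiply it by a fixed nonnegative test function that equals $1$ on $\|y\|\le1$, and integrate by parts. In these coordinates, each factor $\db s$ contributes an extra $\sqrt d$ to the bound \eqref{eq:s}. We obtain
\begin{equation}\label{eq:stokes}
\Lambda^{-2n}\int_{\Sp_0}|g|^2\le C_n(\sqrt d\,\Lambda)^{n-2}\int_\Sp|h|\,|f|^{3-2n}.
\end{equation}

To estimate the last integral, let $I_a=\int_{\|z\|\le1}\|F\|^{3-2n}dz$ in the $a$th chart. Given $F(z)$, the components of $F(z')$ are independent Gaussians of equal variance, at least $\|z-z'\|^2/C_n$. Therefore
\[
\EE I_a^2\le C_n\iint\|z-z'\|^{3-2n}\,dz\,dz'\le C_n,\qquad\text{and}\qquad \sum_aI_a^2\le d^{\,n+o(1)}.
\]
In each chart, the maximum of $|h|$ on $\|z\|\le1$ is at most $C_n$ times its $L^2$ norm on $\|z\|\le2$. The Cauchy--Schwarz inequality gives, for all $h$ simultaneously,
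\[
\int_\Sp|h|\,|f|^{3-2n}\le C_n\Big(d^{-n}\sum_aI_a^2\Big)^{1/2}\Big(\int_\Sp|h|^2\Big)^{1/2}\le d^{o(1)}\Big(\int_\Sp|h|^2\Big)^{1/2}.
\]
With \eqref{eq:gsize} and \eqref{eq:stokes}, this shows that $\int_\Sp|h|^2\ge d^{\,n-o(1)}\ge d^{1-o(1)}\int_\Sp|g|^2$. Hence $\|M^+\|\ge d^{1/2-o(1)}$.
\end{proof}

\section{Roots of random polynomial systems}\label{sec:main}

We can now bound the error of Algorithm~1 without reference to unknown condition numbers. Probabilities are taken over $f$, $\mu$, and $\nu$, and the output is understood to be suitably ordered.

\begin{theorem}\label{thm:main1}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $d_1,\ldots,d_n\ge2$, let $f$ be a $\sigma$-smoothed system \eqref{eq:smoothed}, and let $0<p<1$. Put $L=(N/(p\sigma^n))^C$. With probability at least $1-p$, every $\epsilon$-accurate run of Algorithm~1 with $\epsilon\le1/L$ satisfies
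\[
\dist(\widetilde\zeta_i,\zeta_i)\le L\epsilon,\qquad i=1,\ldots,r.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:norms}, $\|M\|\le\|f\|$ and $\EE\|f\|^2\le2nN$. Combine this with Theorems~\ref{thm:kappa} and~\ref{thm:Muniform} and Markov's inequality. With probability at least $1-p/2$, both $K$ and $\kappa(M)$ are bounded by a fixed power of $N/(p\sigma^n)$. Since $n,m,r\le N$, the claim follows from Lemma~\ref{lem:struct} with failure probability $p/2$.
\end{proof}

For $\epsilon>1/L$ the bound is trivial. Thus, for fixed $p$, the method loses $O(\log N+n\log(1/\sigma))$ digits. The center $\widehat f$ may have multiple roots or infinitely many roots. In particular, it may be any of the unstable examples of \cite{NT,GT}, after normalization. The following example adapts their mechanism. It shows that the exponent of $1/\sigma$ in the eigenvalue condition numbers must grow linearly with $n$.

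\begin{example}
Take $\widehat f_i=x_i^d$, fix a generic $\varphi$, and let $\sigma\to0$. In the affine chart $x_0=1$, every coordinate of every root has exact order $\sigma^{1/d}$. The Jacobian determinant at each root therefore has exact order $\sigma^{n(1-1/d)}$. For a form $\ell$, the sum over the roots of $\ell$ divided by this determinant is a sum of local residues. It equals the integral of $\ell$ over the affine unit sphere against a kernel that stays bounded as $\sigma\to0$ \cite[Section 5.1]{GH}. Applying this to the minimizer in Definition~\ref{def:cond} shows that $\kappa_i\,\sigma^{n(1-1/d)}$ is bounded away from zero.
\end{example}

For fixed $n$ and high degree, the amplification is much smaller.

\begin{theorem}\label{thm:main2}
Fix $n\ge2$ and $\eta>0$, and let $f$ be a Kostlan system of common degree $d$. With probability tending to one as $d\to\infty$, we have $d^{1/2-\eta}\le\kappa(M)\le d^{1/2+\eta}$, and every $\epsilon$-accurate run of Algorithm~1 with $\epsilon\le d^{-6n-2}$ satisfies
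\begin{align}
\Big(\frac1r\sum_{i=1}^r\dist(\widetilde\zeta_i,\zeta_i)^2\Big)^{1/2}&\le d^{1/2+\eta}\,\epsilon,\label{eq:rms}\\
\dist(\widetilde\zeta_i,\zeta_i)&\le d^{\,1-5n/14+\eta}\,\cond(f,\zeta_i)\,\epsilon,\qquad i=1,\ldots,r.\label{eq:forward}
\end{align}
In particular, if $n\ge3$ and $\eta\le1/14$, the error of every root is at most $\cond(f,\zeta_i)\,\epsilon$.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:Msharp}. By \eqref{eq:second}, $K^2\le d^{\,n+o(1)}$ in probability. For $p=1/\log d$, the right side of \eqref{eq:range} is thus at least $d^{-6n-1-o(1)}$, while the left side is at most $d^{-6n-3/2+o(1)}$. Lemma~\ref{lem:struct} applies and gives
\[
\dist(\widetilde\zeta_i,\zeta_i)\le d^{1/2+o(1)}\kappa_i\,\epsilon,\qquad i=1,\ldots,r.
\]
Averaging the squares proves \eqref{eq:rms}. By \eqref{eq:seventh} and Markov's inequality,
\[
\kappa_i\le d^{1/2+n/7+o(1)}\|J(f,\zeta_i)^{-1}\|
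\]
for all $i$ simultaneously. Finally, $\|f\|^2$ is a sum of $nN_d$ independent exponential variables of mean one, so $\|f\|=d^{\,n/2+o(1)}$. This proves \eqref{eq:forward}.
\end{proof}

Two points need care when reading Theorem~\ref{thm:main2}. First, the restriction on $\epsilon$ is used only to control second-order terms, and we have not tried to optimize it. Second, \eqref{eq:forward} compares two normwise amplification factors. The condition number contains the factor $\|f\|$, and $\epsilon$ is the backward error of the dense factorizations, not the unit roundoff. For $n\ge3$, it says that errors of size $\epsilon$ in the linear algebra move each root less than a relative perturbation of $f$ of the same size can to first order.

\begin{example}
The random systems in \cite[Section 7]{HKP} have $n=3$, $d=10$, and $r=1000$. For Kostlan systems of this format, \eqref{eq:second} gives $\EE K^2/r\le6\cdot4060/1000<25$. The root mean square eigenvalue condition number is therefore below $5$. This is consistent with the accuracy reported there, although our theorems do not cover that implementation.
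\end{example}

\section{Conclusions}

We have shown that a Macaulay null space solver with randomized two-sided Rayleigh quotients loses only logarithmically many digits on complex Kostlan systems. On an arbitrary normalized system with noise of level $\sigma$, it loses a further $O(n\log(1/\sigma))$ digits. For a fixed number of variables and a common degree $d$, the joint eigenvalue condition numbers of a Kostlan system are bounded in mean square, and the Macaulay matrix has condition number $d^{1/2+o(1)}$. The proofs rely on complex Gaussian coefficients and on the Bombieri--Weyl scaling. Real or sparse random systems and the unscaled monomial basis are not covered.

\end{document}
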